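\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newcommand{\Hs}{\mathcal H}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\begin{center}
{\Large\bf Superefficient Chebyshev sampling:\\[2pt]
a classification of the sets of degrees}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Umeno found that Monte Carlo integration along an orbit of a Chebyshev map $T_p$ has
mean square error $O(1/N^2)$ for special integrands. Such an orbit evaluates the
Chebyshev polynomials of degrees $1,p,p^2,\dots$ at a random point. We ask which other
sequences of distinct degrees can be superefficient in this sense. In one dimension, an
infinite set of degrees has an ordering that is superefficient for some nonconstant
square-integrable integrand if and only if it is a finite disjoint union of
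multiplicative cones $\{aq_1^{e_1}\cdots q_d^{e_d}:e_i\ge0\}$. No smoothness and no gap
condition are assumed. In increasing order, only finite unions of geometric progressions
work, apart from finitely many terms. A switched generator $X_{n+1}=T_{p_n}(X_n)$ works
only if $(p_n)$ is eventually periodic. If the Chebyshev coefficients of an integrand
satisfy $\sum b_k^2(\log k)^2<\infty$, then superefficiency for some sequence implies
superefficiency for a single map, and the exponent $2$ of the logarithm is sharp. The
main tool is an extension of a rationality theorem of D.~G.~Cantor to infinitely many
variables.
\end{abstract}

\section{Introduction}
Successive outputs of a chaotic random-number generator are correlated, and the
correlations can work in favor of the user. Umeno \cite{umeno} showed that for suitable
integrands they cancel the leading term of the Monte Carlo error. The mean square error
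after $N$ samples is then $O(1/N^2)$, which he called \emph{superefficiency}. His main
examples use the Chebyshev maps $T_p(\cos\theta)=\cos p\theta$, and the map must match
the integrand. For instance, $T_1-T_2$ is superefficient under $T_2$ and under no other
Chebyshev map.

The Chebyshev maps share one invariant measure and satisfy $T_p\circ T_q=T_{pq}$. Hence
nothing obliges us to iterate a single one. We may change the map at every step, or more
generally sample at $T_{m_0}(X),T_{m_1}(X),\dots$ for any distinct degrees $m_n$, and the
estimator remains unbiased. \emph{Which sequences of degrees can be superefficient, and
do they make any new integrands superefficient?}

With $X=\cos2\pi x$, this asks when the sums $\sum_{n<N}f(m_nx)$ stay bounded in $L^2$.
For $m_n=2^n$ the answer goes back to Fortet and Kac \cite{fortet,kac}: $f$ must have the
form $g(2x)-g(x)$. For sequences generated by finitely many coprime integers,
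Aistleitner, Berkes and Tichy \cite{abt} studied how the limiting variance depends on
the ordering. The closest work concerns time-dependent expanding maps. Under regularity
assumptions, Conze and Raugi \cite{cr} proved that either the variance of the sums is
bounded or a central limit theorem holds. N\'andori, Sz\'asz and Varj\'u \cite{nsv} noted
the lack of a general method for deciding between the two cases. For the maps
$x\mapsto p_nx \bmod 1$ and nonconstant $f\in C^1$, they proved that the variance
diverges in two situations: when three consecutive $p_n$ are large infinitely often, and
when $(p_n)$ has arbitrarily long runs of a value for which $f$ is not a coboundary.

Here we determine all sets of degrees that admit a superefficient ordering, with
integrands that are merely square-integrable. In particular, for the maps of \cite{nsv}
the variance diverges for every nonconstant $f\in L^2$ and every $(p_n)$ that is not
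eventually periodic. No rate of correlation decay is available in this generality, and
our argument is arithmetic. Salem and Cantor \cite{salem,cantor} showed that a power
series with integer coefficients is rational if it has bounded characteristic in the unit
disc. We extend this to quotients of square-summable series in infinitely many variables.
The rationality criteria in several variables that we know assume analytic continuation
\cite{straube} or differential equations \cite{bc,bcnz}, and neither is at our disposal.

Section 2 sets up the algorithm. Section 3 classifies the sets of degrees. Sections 4
and 5 treat increasing degrees and switched maps. Section 6 fixes the integrand and asks
what the choice of degrees can gain. Section 7 gives a quantitative result in terms of
diffusion, and Section 8 is a summary. The rationality theorem and a counterexample are
proved in the appendices.

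\section{Chaos-Based Monte Carlo with Variable Degrees}
Let $\mu$ be the product of $s$ copies of $dx/(\pi\sqrt{1-x^2})$ on $[-1,1]^s$, and write
$\av B=\int B\,d\mu$. Let $M=\{1,2,\dots\}^s$ with componentwise multiplication. For
$m\in M$, the map $T_m$ applies to each coordinate the Chebyshev polynomial whose degree
is the corresponding component of $m$. It preserves $\mu$.

A \emph{degree sequence} is a sequence $m_0,m_1,\dots$ of distinct elements of $M$. For a
real integrand $B\in L^2(\mu)$, the mean square error is
\[
 \sigma(N)=\int\Big[\frac1N\sum_{n<N}B\circ T_{m_n}-\av B\Big]^2d\mu .
\]
The sequence is \emph{superefficient} for $B$ if $N^2\sigma(N)$ is bounded. Our necessary
conditions use only the weaker hypothesis
\begin{equation}\label{weak}
 \liminf_{N\to\infty}N^2\sigma(N)<\infty .
\end{equation}
Expand $B=\sum_k b_kT_{k_1}(x_1)\cdots T_{k_s}(x_s)$ over $k\in\mathbb Z_{\ge0}^s$. We
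call $B$ \emph{full} if $b_k\ne0$ for some $k\in M$. For $s=1$ this just means that $B$
is nonconstant.

Consider formal sums $a=\sum_{m\in M}a(m)[m]$ with complex coefficients, multiplied by
the rule $[m][m']=[mm']$. By unique factorization, they are the formal power series in
countably many variables, one for each prime in each coordinate. They form an integral
domain. We call finite sums \emph{polynomials}, and we write $\Hs$ for the space of sums
with $\|a\|^2=\sum|a(m)|^2<\infty$. Multiplication by $[m]$ is an isometry of $\Hs$.
Letting the variables run independently over the unit circle embeds $\Hs$ isometrically
in $L^2(\mathbb T^\infty)$. For $s=1$, this is the Hardy space of Dirichlet series in
Bohr's coordinates \cite{hls}.

The integrand and the degrees are encoded by
\[
 F=\sum_{k\in M}b_k[k]\in\Hs,\qquad Z_N=\sum_{n<N}[m_n],\qquad Z=\sum_{n\ge0}[m_n].
\]
Orthogonality of the Chebyshev polynomials gives
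\begin{equation}\label{parseval}
 N^2\sigma(N)\ge2^{-s}\|FZ_N\|^2 .
\end{equation}
Equality holds when all indices occurring in $B-\av B$ lie in $M$, which is automatic for
$s=1$. Each coefficient of $FZ_N$ agrees with that of $FZ$ for large $N$. By Fatou's
lemma, (\ref{weak}) therefore implies
\begin{equation}\label{FZ}
 FZ\in\Hs .
\end{equation}

For a real $f\in L^2(\mathbb R/\mathbb Z)$ of mean zero, we similarly have
$\|\sum_{n<N}f(m_nx)\|_2^2=2\|FZ_N\|^2$ with $F=\sum_{k\ge1}\hat f(k)[k]$. The proofs of
Theorems \ref{sets}, \ref{incr}, \ref{switch} and \ref{diff} allow complex coefficients.
Thus, for $s=1$, these theorems also hold with $x\mapsto px\bmod1$ in place of $T_p$.

\section{Condition on the Set of Degrees}
A \emph{cone} of dimension $d\ge0$ is a set
\[
 \{aq_1^{e_1}\cdots q_d^{e_d}: e_1,\dots,e_d\in\mathbb Z_{\ge0}\},
\]
where $a,q_i\in M$ and the generators $q_1,\dots,q_d$ are multiplicatively independent.
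Cones of dimension $0$ are points, and cones of dimension $1$ are geometric progressions.

\begin{theorem}[Superefficient Sets]\label{sets}
For an infinite set $\Lambda\subset M$, the following are equivalent.
\begin{itemize}
\item[(a)] Some ordering of $\Lambda$ satisfies (\ref{weak}) for some full $B\in L^2(\mu)$.
\item[(b)] $\Lambda$ is a finite disjoint union of cones.
\item[(c)] Some ordering of $\Lambda$ is superefficient for some full polynomial $B$.
\end{itemize}
\end{theorem}

In particular, only finitely many primes may divide the degrees. For the primes, the
squares, the factorials or the numbers $2^n+1$, taken in any order,
$N^2\sigma(N)\to\infty$ for every nonconstant $B\in L^2(\mu)$.

The essential step is the following result, which is proved in Appendix A.

\begin{theorem}[Rationality]\label{rat}
Let $Z$ be a formal sum with integer coefficients. Suppose that $FZ\in\Hs$ for some
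nonzero $F\in\Hs$. Then $QZ=P$ for some polynomials $P$ and $Q\ne0$ with integer
coefficients, and $Z$ involves only finitely many variables.
\end{theorem}

We combine it with two published facts.
\begin{itemize}
\item[(I)] If a rational power series in $y_1,\dots,y_j$ has bounded integer
coefficients, then every irreducible factor of its reduced denominator is, up to a
scalar, $1-\zeta y^v$ with $\zeta$ a root of unity and
$v\in\mathbb Z_{\ge0}^j\setminus\{0\}$. This is a special case of the main theorem of
\cite{bcnz}, since rational series are D-finite.
\item[(II)] Let $E\subset\mathbb Z_{\ge0}^j$, and suppose that $\sum_{e\in E}y^e$ is a
polynomial divided by a product of factors $1-y^v$ with $v$ as above. Then $E$ is
definable in Presburger arithmetic \cite{woods}. Hence it is semilinear \cite{gs}, and so
it is a finite disjoint union of sets
$e+\mathbb Z_{\ge0}v_1+\dots+\mathbb Z_{\ge0}v_d$ with linearly independent
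$v_i\in\mathbb Z_{\ge0}^j$ \cite{es,ito}.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{sets}]
Assume (a). Then $F\ne0$, so by (\ref{FZ}) and Theorem \ref{rat}, $Z$ is a rational
series in finitely many variables. Its coefficients are $0$ and $1$. If $\zeta^n=1$, then
$1-\zeta y^v$ divides $1-y^{nv}$. Hence (I) gives $q_1,\dots,q_h\in M\setminus\{1\}$ such
that
\begin{equation}\label{denom}
 Z\prod_{i=1}^h(1-[q_i])\quad\text{is a polynomial}.
\end{equation}
Applying (II) to the exponent vectors of the elements of $\Lambda$ gives (b).

Assume (b). We use the following \emph{box order} on $\mathbb Z_{\ge0}^d$. Start from the
origin, lengthen the sides of the current box cyclically by one unit at a time, and list
each added face lexicographically. The first $N$ points form a disjoint union of at most
$d+1$ boxes, with sides $O(N^{1/d})$. Order each cone in this way through its exponents,
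and interleave the cones.

Let $F$ be the product of the factors $1-[q]$ over all generators $q$ of all the cones,
and let $B$ be the full polynomial with these coefficients. The sum of $[m]$ over a box
in one cone has the form $[a']\prod_i(1-[q_i]^{n_i})/(1-[q_i])$. Its product with $F$ is
$[a']\prod_i(1-[q_i]^{n_i})$ times a fixed polynomial, and so has bounded norm. Since
$Z_N$ consists of boundedly many boxes, $\|FZ_N\|$ is bounded. This proves (c), which
clearly implies (a).
\end{proof}

\section{Superefficiency: A Case of Increasing Degrees}
The ordering matters. By Theorem \ref{sets}, the numbers $2^i3^j$ have a superefficient
ordering. The next theorem shows that their natural ordering fails for every nonconstant
integrand.

\begin{theorem}[Increasing Degrees]\label{incr}
Let $s=1$ and $m_0<m_1<\cdots$. Then (\ref{weak}) holds for some nonconstant
$B\in L^2(\mu)$ if and only if $\Lambda=\{m_n\}$ is the disjoint union of a finite set
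and finitely many geometric progressions with integer ratios. In that case the sequence
is superefficient for a nonconstant polynomial.
\end{theorem}

\begin{proof}
If $\Lambda$ has this form, an initial segment of $\Lambda$ meets each progression in an
initial segment. The polynomial from the preceding proof is then superefficient.

Conversely, assume (\ref{weak}), and let $k_0\ge1$ be least with $b_{k_0}\ne0$. By
(\ref{parseval}) and (\ref{FZ}), there is a constant $C$ with $\|F(Z-Z_N)\|\le C$ for
infinitely many $N$. Let $m\in\Lambda$ satisfy $m_N\le m<(1+1/k_0)m_N$. The coefficient
of $[k_0m]$ in $F(Z-Z_N)$ is exactly $b_{k_0}$, because $km'>k_0m$ whenever $k>k_0$ and
$m'\ge m_N$. Thus, for arbitrarily large $x$,
\begin{equation}\label{window}
 \#\big(\Lambda\cap[x,(1+1/k_0)x)\big)\le C^2/|b_{k_0}|^2 .
\end{equation}

Suppose that $\Lambda$ contains a two-dimensional cone $\{aq_1^iq_2^j\}$. The numbers
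$i\log q_1$ are equidistributed modulo $\log q_2$, uniformly over arcs. Hence, for large
$x$, a fixed positive proportion of the $i$ with $aq_1^i\le x$ admit an integer $j$ such
that $aq_1^iq_2^j\in[x,(1+1/k_0)x)$. Such a $j$ is nonnegative. The left side of
(\ref{window}) therefore tends to infinity, which is a contradiction. So all the cones in
Theorem \ref{sets}(b) have dimension at most $1$.
\end{proof}

\section{Superefficiency: A Case of Switched Maps}
A \emph{schedule} is a sequence $p_0,p_1,\dots$ in $\{2,3,\dots\}^s$, which need not be
bounded. The generator $X_{n+1}=T_{p_n}(X_n)$ has the degrees $m_0=1$ and
$m_{n+1}=p_nm_n$. Here we can describe all superefficient pairs of a schedule and an
integrand.

\begin{theorem}[Switched Maps]\label{switch}
Let $B\in L^2(\mu)$ depend on each of its $s$ variables.
\begin{itemize}
\item[(i)] If the schedule is not eventually periodic, then $N^2\sigma(N)\to\infty$.
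\item[(ii)] Suppose that $p_{n+\tau}=p_n$ for $n\ge n_0$, and put
\[
 q=p_{n_0}\cdots p_{n_0+\tau-1},\qquad
 \tilde B=\sum_{n=n_0}^{n_0+\tau-1}\big(B\circ T_{m_n}-\av B\big).
\]
If $\tilde B=g\circ T_q-g$ for some $g\in L^2(\mu)$, the schedule is superefficient for
$B$. Otherwise $N^2\sigma(N)\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Assume (\ref{weak}), and suppose first that $B$ is full. Then $\Lambda=\{m_n\}$ is a
finite disjoint union of cones. It is also totally ordered by divisibility.

Suppose that $\Lambda$ contains progressions $\{aq^i\}$ and $\{a'q'^j\}$ with
multiplicatively independent ratios. The exponent vectors $v,v'$ of $q,q'$ are
nonnegative and not proportional. So there are positive integers $i,j$ for which $iv-jv'$
has entries of both signs. For large $e$, neither of $aq^{ie}$ and $a'q'^{je}$ divides
the other, which is impossible.

Hence every cone has dimension at most $1$, and the ratios have a common power $q$. Up to
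a finite set, $\Lambda$ is then a finite union of progressions of ratio $q$.
Multiplication by $q$ is thus an order-preserving bijection between two cofinite subsets
of $\Lambda$. Such a bijection eventually shifts the index by a constant $\tau\ge1$.
Therefore $m_{n+\tau}=qm_n$, and so $p_{n+\tau}=p_n$, for all large $n$.

For general $B$, fix a coordinate $i$ and choose $k$ with $b_k\ne0$ and $k_i\ne0$.
Integrate out the variables in which $k$ vanishes. This does not increase $\sigma(N)$,
and it leaves a full integrand in the remaining variables. So each coordinate of the
schedule is eventually periodic, and hence so is the schedule.

(ii) This is the classical argument for a single map. Up to a term bounded in $L^2$, the
centered sum of $N$ samples is $R_J=\sum_{j<J}\tilde B\circ T_q^j$, where
$J=\lfloor(N-n_0)/\tau\rfloor$. If $\tilde B=g\circ T_q-g$, this sum telescopes.
Conversely, suppose that $R_J$ is bounded along a subsequence, and let $-g$ be a weak
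limit point. We have $R_J-R_J\circ T_q=\tilde B-\tilde B\circ T_q^J$, and
$\tilde B\circ T_q^J\to0$ weakly because $T_q$ is mixing. Hence $\tilde B=g\circ T_q-g$.
\end{proof}

No rate of divergence can be asserted in (i), as a similar example in \cite{nsv} already
indicates. For $B=T_1-T_2$ and a schedule of $2$'s and $3$'s, $N^2\sigma(N)$ is one more
than the number of $3$'s used so far. This can grow arbitrarily slowly.

\section{Superefficiency: A Case of a Prescribed Integrand}
From now on $s=1$. Under a very mild smoothness condition, the superefficient integrands
of \cite{umeno} are the only ones.

\begin{theorem}[Reduction to a Single Map]\label{single}
\leavevmode
\begin{itemize}
\item[(i)] Suppose that $\sum_{k\ge1}b_k^2(\log k)^2<\infty$ and that some degree
sequence satisfies (\ref{weak}). Then $B-\av B=g\circ T_r-g$ for some $r\ge2$ and
$g\in L^2(\mu)$. Thus the single map $T_r$ is superefficient for $B$.
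\item[(ii)] There is an integrand with $\sum_{k\ge1}b_k^2(\log k)^\beta<\infty$ for all
$0<\beta<2$, for which the schedule $2,3,2,3,\dots$ is superefficient but no single
Chebyshev map is.
\end{itemize}
\end{theorem}

\begin{proof}
Part (ii) is proved in Appendix B. For (i), we may assume that $B$ is nonconstant. In
(\ref{denom}), write each $q_i$ as a power of an integer $r_i$ that is not a perfect
power. This gives
\[
 ZQ_1\prod_i(1-[r_i])=P,
\]
where $P,Q_1$ are polynomials and $Q_1\ne0$ has nonnegative coefficients. Cancel factors
$1-[r_i]$ as long as one of them divides the right side as a polynomial. They cannot all
cancel, because $ZQ_1$ has infinitely many terms. We are left with
$P'=(1-[r])Q'Z$, where $P',Q'$ are polynomials, $r$ is not a perfect power, and $1-[r]$
does not divide $P'$. By (\ref{FZ}),
\begin{equation}\label{PF}
 P'F=(1-[r])h,\qquad h=Q'FZ\in\Hs .
\end{equation}

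Let $\Gamma$ be the multiplicative group of positive rationals modulo the powers of $r$.
It is torsion-free, since $r$ is not a perfect power. The integers in a class
$\gamma\in\Gamma$, if there are any, form a chain $\{kr^j:j\ge0\}$ with $r\nmid k$. For a
formal sum $a$, let $\bar a(\gamma)$ be the sum of its coefficients along this chain. Our
hypothesis implies
\begin{equation}\label{moment}
 \sum_{r\nmid k}\ \sum_{j\ge0}(1+j)^2b_{kr^j}^2<\infty .
\end{equation}
By the Cauchy--Schwarz inequality, the chain sums of $F$ converge absolutely and
$\bar F\in\ell^2(\Gamma)$.

The partial sums of $(1-[r])h$ along a chain are $h(kr^j)$, which tend to $0$. So
(\ref{PF}) gives the convolution identity $\bar P'*\bar F=0$ on $\Gamma$. Here
$\bar P'\ne0$, because a polynomial whose chain sums all vanish is divisible by $1-[r]$.
The support of $\bar P'$ generates a free abelian group of finite rank. Its Fourier
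transform is therefore a nonzero trigonometric polynomial on a torus, and is nonzero
almost everywhere. Hence $\bar F=0$.

Define $G(kr^j)=\sum_{i>j}b_{kr^i}$ for $r\nmid k$. Since $\bar F=0$, we have
$F=([r]-1)G$. Hardy's inequality
$\sum_{j\ge0}|\sum_{i>j}c_i|^2\le4\sum_ii^2|c_i|^2$ and (\ref{moment}) show that
$G\in\Hs$. Take $g=\sum_kG(k)T_k$.
\end{proof}

Variable degrees can still improve the order of the error for smooth integrands that are
not superefficient. The following elementary result measures the gain for polynomials.

\begin{theorem}[Intermediate Rates]\label{inter}
Let $B$ be a polynomial of degree $L\ge2$, and let $d$ be the number of primes up to $L$.
Below, $c>0$ depends only on $B$.
\begin{itemize}
\item[(i)] If $B(1)\ne\av B$, every degree sequence has $\sigma(N)\ge c/N$.
\item[(ii)] If $B(1)=\av B$, some degree sequence has $\sigma(N)=O(N^{-1-1/d})$.
\item[(iii)] If no nonempty proper subfamily of $b_1,\dots,b_L$ has sum zero, every
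degree sequence has $\sigma(N)\ge cN^{-1-1/d}$.
\end{itemize}
\end{theorem}

For example, the best possible order for $B=2T_1-T_2-T_3$ is $N^{-3/2}$.

\begin{proof}
(i) The polynomial $FZ_N$ has at most $LN$ terms, and its coefficients add up to
$N(B(1)-\av B)$. Apply the Cauchy--Schwarz inequality.

(ii) Now $F=\sum_kb_k([k]-1)$. Take the cone generated by the primes up to $L$, in the box
order. For each of the at most $d+1$ boxes in $Z_N$, the product with $[k]-1$ has
$O(N^{1-1/d})$ nonzero coefficients, all equal to $\pm1$.

(iii) Put $A=\{m_0,\dots,m_{N-1}\}$, and let $p\le L$ be prime. If $m\in A$ and
$pm\notin A$, the coefficient of $[pm]$ in $FZ_N$ is the sum of a subfamily that contains
$b_p$ and omits $b_1$. It is therefore bounded away from zero. So $\|FZ_N\|^2$ is at
least a constant times the number $n_p$ of chains $\{kp^j:j\ge0\}$, $p\nmid k$, that meet
$A$. Split $A$ into classes $A_u$ according to the largest divisor $u$ with no prime
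factor up to $L$. Each class is a subset of $\mathbb Z^d$ through its exponents, and the
Loomis--Whitney inequality \cite{lw} gives
$\sum_pn_p\ge\sum_u|A_u|^{1-1/d}\ge N^{1-1/d}$.
\end{proof}

\section{Physical Meaning: Aperiodic Switching Causes Diffusion}
As in \cite{umeno}, regard $B(X_n)-\av B$ as the velocity of a particle at time $n$. Its
mean square displacement is $N^2\sigma(N)$. Theorem \ref{switch} says that a particle
driven by switched Chebyshev maps stays localized only if the driving is eventually
periodic. For more regular $B$, the mean square displacement actually counts the
violations of periodicity.

\begin{theorem}[Cost of Aperiodicity]\label{diff}
Let $B\in L^2(\mu)$ be nonconstant, with $b_k=O(k^{-\alpha})$ for some $\alpha>0$. There
are an integer $\tau\ge1$ and constants $c,C>0$, depending only on $B$, such that every
schedule satisfies
\[
 N^2\sigma(N)\ge c\,\#\{n<N:p_{n+\tau}\ne p_n\}-C\qquad(N\ge1).
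\]
\end{theorem}

The hypothesis covers H\"older functions and functions of bounded variation. If the
schedule is drawn from a stationary ergodic process that is not periodic, then
$p_\tau\ne p_0$ with positive probability. The ergodic theorem then gives
$\liminf N\sigma(N)>0$ for almost every schedule. This includes Sturmian driving, which
has zero entropy.

The proof adapts the prediction argument behind Szeg\H o's theorem on power series with
finitely many distinct coefficients \cite{szego}; see also \cite{bsw}.

\begin{proof}
Let $k_0\ge1$ be least with $b:=b_{k_0}\ne0$. Choose $K\ge1$ with
$\sum_{i>K}\sup_{k\ge2^i}|b_k|<|b|/4$, and put
\[
 w^{(n)}=(p_{n-1},\dots,p_{n-K}),\qquad
 \varphi(p,w)=\sum_{i=0}^Kb_{k_0pw_1\cdots w_i}.
\]
Let $K\le n\le N-2$ and $2\le p\le p_n$. A degree larger than $m_n$ contributes to the
coefficient of $[k_0pm_n]$ in $FZ_N$ only if it is $m_{n+1}$ and $p=p_n$. So this
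coefficient differs by less than $|b|/4$ from
\[
 b\,\mathbf 1_{p=p_n}+\varphi(p,w^{(n)}).
\]
Call $n$ \emph{good} if these coefficients have modulus less than $|b|/4$ for all
$2\le p\le p_n$, and \emph{bad} otherwise. Different $n$ use different coefficients, so at
most $16\|FZ_N\|^2/|b|^2$ indices are bad.

If $n$ is good, then $p_n$ is the least $p\ge2$ with $|\varphi(p,w^{(n)})|>|b|/2$. Thus
$p_n$ is a fixed function of $w^{(n)}$. It is also at most a constant $p_*=p_*(B)$,
because $\varphi(p,w)\to0$ uniformly in $w$ as $p\to\infty$.

Put $S=p_*^K$ and $\tau=S!$. Suppose that all indices in $[n-K-S,\,n+\tau]$ are good.
Then $w^{(n-S)},\dots,w^{(n+\tau)}$ is an orbit of a fixed map, and it lies in a set of at
most $S$ elements. By time $n$ it has entered a cycle of length at most $S$. Hence
$w^{(n+\tau)}=w^{(n)}$ and $p_{n+\tau}=p_n$. Each bad index spoils at most $K+S+\tau+1$
values of $n$, and the two ends of the range spoil boundedly many more.
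\end{proof}

\section{Summary and conclusions}
Superefficiency forces the degrees to have a rigid multiplicative structure, however
rough the square-integrable integrand may be. In one dimension and for a nonconstant
integrand, the degrees must form a finite union of cones. If they increase, the cones
are points and geometric progressions. If they come from switched maps, the schedule is
eventually periodic. New superefficient integrands do appear when the degrees vary, but
only outside the class $\sum b_k^2(\log k)^2<\infty$.

Two questions remain. Outside this class we have described the superefficient integrands
for switched maps, but not for arbitrary degree sequences. We also do not know the best
order of the error for every polynomial with $B(1)=\av B$, since Theorem \ref{inter}(iii)
excludes vanishing subsums.

\appendix
\section{Proof of Theorem \ref{rat}}
We slice the series into functions of one variable and estimate their Hankel determinants
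as Cantor did \cite{cantor}. The slices do not have integer coefficients. However, their
determinants are integer polynomials in the slicing parameter, and this is enough.

We use two classical facts. First, if $\Delta$ is a nonzero polynomial, then
$\log|\Delta|$ is integrable over the torus. If its coefficients are integers, then
\begin{equation}\label{mahler}
 \int\log|\Delta|\ge0,
\end{equation}
by Jensen's formula applied to one variable at a time. Second, by Kronecker's criterion,
a series $\sum a_nt^n$ over a field is rational if $\det(a_{i+j+1})_{0\le i,j<n}=0$ for
all large $n$.

\medskip\noindent\emph{Slicing.}
Put $G=FZ$. Number the variables $y_1,y_2,\dots$ and give $y_j$ the weight $j$. For a
formal sum $a$, its part $a_n$ of weight $n$ is a polynomial. For $y\in\mathbb T^\infty$,
set $a^y(t)=\sum_na_n(y)t^n$. Then $F^yZ^y=G^y$ as formal series in $t$. With Haar measure
$dy$ and the Hardy space $H^2$ of the disc, we have $\int\|a^y\|_{H^2}^2\,dy=\|a\|^2$.
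Hence
\[
 A(y)=1+\|F^y\|_{H^2}^2+\|G^y\|_{H^2}^2
\]
is integrable. Let $\nu$ be least with $F_\nu\ne0$. Almost every $y$ satisfies
$A(y)<\infty$ and $F_\nu(y)\ne0$. Fix such a $y$.

Let $E$ be the outer function with $|E|^2=1+|F^y|^2+|G^y|^2$ on the unit circle. Then
$|E|\ge1$ in the disc, and $|E(0)|^2\le A(y)$ by Jensen's inequality. The functions
$u=t^{-\nu}F^y/E$ and $v=t^{-\nu}G^y/E$ belong to $H^2$ and satisfy
\begin{equation}\label{uv}
 uZ^y=v,\qquad |u|^2+|v|^2\le1\ \text{ on the circle},\qquad
 |u(0)|^2\ge\frac{|F_\nu(y)|^2}{A(y)} .
\end{equation}

\medskip\noindent\emph{The determinant on one slice.}
For a series $h=\sum h_kt^k$, define the $n\times n$ matrices $H(h)=(h_{i+j+1})$ and
$L(h)=(h_{i-j})$, where $0\le i,j<n$ and $h_k=0$ for $k<0$. The entries of $H(h)$ are
coefficients of $(h(t)-h(t'))/(t-t')$. From $uZ^y=v$ we get
\[
 u(t)u(t')\frac{Z^y(t)-Z^y(t')}{t-t'}
 =u(t')\frac{v(t)-v(t')}{t-t'}-v(t')\frac{u(t)-u(t')}{t-t'} .
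\]
Comparing coefficients gives
\[
 W:=L(u)H(Z^y)L(u)^{\mathsf T}=H(v)L(u)^{\mathsf T}-H(u)L(v)^{\mathsf T}.
\]
The matrices $L(u)$ and $L(v)$ are compressions of multiplication by $u$ and $v$, so their
operator norms are at most $1$. The Hilbert--Schmidt norm satisfies
$\|H(h)\|_{\rm HS}^2\le\sum_k\min(k,n)|h_k|^2$. Therefore
\[
 \frac1n\|W\|_{\rm HS}^2\le\varepsilon_n(y):=
 2\sum_k\min\Big(\frac kn,1\Big)\big(|u_k|^2+|v_k|^2\big).
\]
By (\ref{uv}) we have $\varepsilon_n(y)\le2$, and $\varepsilon_n(y)\to0$ by dominated
convergence. The arithmetic--geometric mean inequality for the squared singular values
gives $|\det W|\le\varepsilon_n(y)^{n/2}$.

On the other hand, $\det W=u(0)^{2n}\Delta_n(y)$, where
$\Delta_n=\det(Z_{i+j+1})_{0\le i,j<n}$. In this formula $Z_k$ denotes the part of $Z$ of
weight $k$, so $\Delta_n$ is a polynomial with integer coefficients. Using (\ref{uv})
again, we obtain
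\begin{equation}\label{key}
 \frac1n\log|\Delta_n(y)|\le\frac12\log\varepsilon_n(y)+\log A(y)-2\log|F_\nu(y)| .
\end{equation}

\medskip\noindent\emph{Integration over the slices.}
The left side of (\ref{key}) tends to $-\infty$ almost everywhere. It is bounded above by
the integrable function $\frac12\log2+\log A-2\log|F_\nu|$. By Fatou's lemma,
$\frac1n\int\log|\Delta_n|\,dy\to-\infty$. In view of (\ref{mahler}), $\Delta_n$ is the
zero polynomial for all large $n$.

Apply Kronecker's criterion over the field $\mathbb Q(y_1,y_2,\dots)$ and clear
denominators. We obtain $Q\sum_kZ_kt^k=P$, where $P$ and $Q\ne0$ are integer polynomials
in $t$ and the $y_j$. Give $t$ the weight $-1$. The series $\sum_kZ_kt^k$ is then
homogeneous of weight $0$. So we may replace $Q$ by one of its nonzero homogeneous parts,
and $P$ by its part of the same weight. In a homogeneous series, the monomial in $y$
determines the power of $t$. We may therefore set $t=1$, and we get $QZ=P$ with $Q\ne0$.

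Finally, write $Z=\sum_ww\,Z^{(w)}$. Here $w$ runs over the monomials in the variables
that occur in neither $P$ nor $Q$, and $Z^{(w)}$ is a series in the finitely many
remaining variables. For $w\ne1$ we have $QZ^{(w)}=0$, and hence $Z^{(w)}=0$. \qed

\section{Proof of Theorem \ref{single}(ii)}
Put $z=[2]$, $w=[3]$, $u=(z+w)/2$ and $v=(z-w)/2$. Define
\[
 h=(1+u)^{-3/4}=\sum_{n\ge0}c_n(-u)^n,\qquad F=(1-zw)h,
\]
and let $B=\sum_kF(k)T_k$. The binomial coefficients satisfy $c_n\asymp n^{-1/4}$ and
$c_n-c_{n-1}=O(n^{-5/4})$. On the torus, $|u|=|\cos\theta|$ and $|v|=|\sin\theta|$ with
$\theta$ uniformly distributed. Hence $\|u^nv^j\|^2\asymp n^{-j-1/2}$ for fixed $j$.

Since $z=u+v$ and $zw=u^2-v^2$, the parts of degree $n\ge2$ in $z,w$ are as follows, up to
the sign $(-1)^n$.
\[
\begin{array}{c|c|c}
 \text{series}&\text{part of degree }n&\text{squared norm}\\ \hline
 h&c_nu^n&\asymp n^{-1}\\
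 (1+z)h&(c_n-c_{n-1})u^n-c_{n-1}u^{n-1}v&O(n^{-2})\\
 F&(c_n-c_{n-2})u^n+c_{n-2}u^{n-2}v^2&O(n^{-3})
\end{array}
\]
Thus $h\notin\Hs$, while $(1+z)h$ and $F$ belong to $\Hs$. An index $k$ of degree $n$ is at
most $3^n$, so $\sum_kb_k^2(\log k)^\beta<\infty$ for $0<\beta<2$.

The schedule $2,3,2,3,\dots$ has $Z_{2J}=(1+z)\sum_{j<J}(zw)^j$. Therefore
\[
 \|FZ_{2J}\|=\|(1-(zw)^J)(1+z)h\|\le2\|(1+z)h\| ,
\]
and one more sample adds at most $\|F\|$. So this schedule is superefficient for $B$.

Suppose that a single map $T_q$ were superefficient for $B$. By (\ref{FZ}),
$F/(1-[q])\in\Hs$. If $q=6^e$, multiplication by $\sum_{j<e}(zw)^j$ gives $h\in\Hs$, which
is false. Otherwise $q$ and $6$ are multiplicatively independent, so $[q]$ and $zw$ are
independent uniform variables on the unit circle. Almost everywhere on the torus we have
$|u|<1$. There the series for $F$ converges, and $|F|\ge2^{-3/4}|1-zw|$. Consequently
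\[
 \int\frac{|F|^2}{|1-[q]|^2}\ge2^{-3/2}\int|1-zw|^2\int\frac1{|1-[q]|^2}=\infty ,
\]
which is again a contradiction. \qed

\end{document}
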